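# White's Condition in Dynamic Programming: An Exact Criterion, and the Worst-Case Horizon up to a Logarithmic Factor

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a dynamic programming model with $N$ states and finitely many actions, White's condition asks for a state $r$ that is occupied with positive probability after exactly $\nu$ steps, for all initial states and all sequences of policies. Anthonisse and Tijms obtained it, with $\nu\le N-1$, when every stationary policy has a single recurrent class containing $r$ and every action at $r$ permits an immediate return.

We replace the second hypothesis by one that makes the criterion necessary and sufficient, and we bound the least horizon $\nu$. Let $d$ be the least number of steps after which a return to $r$ has positive probability under all policy sequences. For fixed $\varepsilon>0$, large $N$ and $d\le 2^N/N^{1/2+\varepsilon}$, the worst-case horizon has exact order $d\log(2^N/d)$. Over all models satisfying White's condition, it lies between constant multiples of $2^N/\sqrt N$ and $2^N\log N/\sqrt N$. The lower bounds allow any finite number of actions. The last upper bound holds for the length of every orbit of an order-preserving map on the subsets of an $N$-element set.

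KEY WORDS & PHRASES: *Dynamic programming, White's condition, guaranteed return time, order-preserving map, Sperner's theorem, entropy.*

## 1. INTRODUCTION

We work with a discrete-time decision model on the state space $V=\{1,\dots,N\}$, where $N\ge2$. State $i$ has a finite nonempty action set $A(i)$, and action $a\in A(i)$ moves the system to state $j$ with probability $q(j|i,a)$. Let $F=\prod_i A(i)$ be the set of stationary policies, and let $P(f)$ be the transition matrix of $f\in F$. Logarithms are to base 2.

**WHITE'S CONDITION AT $r$.** *For some integer $\nu\ge1$ and some $\alpha>0$,*
$$[P(f_1)\cdots P(f_\nu)]_{ir}\ge\alpha\qquad(i\in V;\ f_1,\dots,f_\nu\in F).$$

Because $F$ is finite, it suffices that these entries be positive. We call the least admissible $\nu$ the *horizon* and denote it by $\nu(r)$. WHITE [13] used the condition to prove geometric convergence of the relative values in undiscounted value iteration. His error bound shrinks by a factor $1-\alpha$ every $\nu$ steps, so one wants to know both when the condition holds and how large $\nu$ must be.

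ANTHONISSE & TIJMS [1] proved White's condition at $r$ under the hypotheses

(a) every $P(f)$ has exactly one recurrent class, and this class contains $r$;

(b) $q(r|r,a)>0$ for every $a\in A(r)$.

Their proof gives $\nu(r)\le N-1$. They also showed that (b) cannot be replaced by aperiodicity of $r$ under each stationary policy.

For a single matrix the horizon is at most quadratic in $N$; see DULMAGE & MENDELSOHN [7] and CHEVALIER, GUSEV, JUNGERS & HENDRICKX [3]. For sets of matrices the known bounds are exponential. COHEN & SELLERS [4] showed that if all long products from a set of nonnegative matrices are positive, then all products of length $2^N-2$ are positive, and that this length is best possible; see also WU & ZHU [14]. BLONDEL & OLSHEVSKY [2] treat positive columns whose position may depend on the product. FEDERGRUEN, SCHWEITZER & TIJMS [8] study the related question of when value iteration is a contraction.

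For decision models, White's condition is governed by the iterates of the predecessor operator, which DOYEN, MASSART & SHIRMOHAMMADI [6] connect with one-letter alternating automata. The bound used for the number of distinct iterates, there and in DOYEN & VAN DEN BOGAARD [5], is the number $2^N$ of subsets of $V$. It is classical that the *periodic* part of an orbit of an order-preserving map is an antichain, and so has length $O(2^N/\sqrt N)$; see GILBERT [9] and JUST & ENCISO [11]. The horizon, however, is the length of a *transient*, whose members may be nested. We know of no earlier bound of order smaller than $2^N$ for it.

In this paper we weaken (b) to a condition that, together with (a), is necessary and sufficient. We then bound the horizon in terms of a return time $d$, where (b) is the case $d=1$. The criterion and the first bound, $d(N-1)$, are elementary and combine the argument of [1] with the classical reasoning for one matrix. The main contribution is a second bound, proved by an entropy argument. It implies
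$$\nu(r)=O\!\left(2^N\log N/\sqrt N\right)$$
whenever White's condition holds at $r$.

Examples, with no limit on the number of actions, show that the second bound is sharp up to a factor depending only on $\varepsilon$ when $N$ is large and $d\le2^N/N^{1/2+\varepsilon}$. For the maximum over all $d$, a gap of order $\log N$ remains. Our constants are large and have not been optimized, so the improvement on $2^N$ is asymptotic.

## 2. RESULTS

Define the set of *guaranteed return times* of a state $r$ by
$$R(r)=\{n\ge1:\ [P(f_1)\cdots P(f_n)]_{rr}>0\text{ for all }f_1,\dots,f_n\in F\}.$$
Hypothesis (b) says that $1\in R(r)$.

**THEOREM 1.** *White's condition holds at $r$ if and only if (a) holds and*

(b′) *$R(r)$ is nonempty and has greatest common divisor 1.*

*In that case, put $d=\min R(r)$ and $\delta=\min\{d,\,2^N/\sqrt N\}$. Then*
$$\nu(r)\le d(N-1)\tag{1}$$
*and, with the absolute constant $C=2\cdot10^8$,*
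$$\nu(r)\le C\,\delta\log(2^N/\delta).\tag{2}$$
*Moreover, $\nu(r)\le 10^8\cdot2^N\log N/\sqrt N$, whatever the value of $d$.*

We prepare the proof by translating the problem into one about sets. A map $\Phi$ on the subsets of $V$ is *order-preserving* if $S\subseteq S'$ implies $\Phi(S)\subseteq\Phi(S')$. One such map is
$$T(S)=\{i:\ \text{for every }a\in A(i)\text{ there is }j\in S\text{ with }q(j|i,a)>0\}.$$
It underlies the decomposition of $V$ in [1], and it is dual under complementation to the predecessor operator of [6].

**LEMMA 1.** (i) *We have $i\in T^n(\{r\})$ if and only if $[P(f_1)\cdots P(f_n)]_{ir}>0$ for all $f_1,\dots,f_n\in F$.*

(ii) *Every order-preserving $\Phi$ with $\Phi(\emptyset)=\emptyset$ and $\Phi(V)=V$ is the map $T$ of some model on $V$.*

PROOF. (i) Let $T_f(S)$ be the set of states $i$ with $q(j|i,f(i))>0$ for some $j\in S$. Column $r$ of $P(f_1)\cdots P(f_n)$ has support $T_{f_1}\cdots T_{f_n}(\{r\})$. We always have $T_f(S)\supseteq T(S)$. For each $S$, some $f$ gives equality, because the actions in different states can be chosen independently. Thus the support always contains $T^n(\{r\})$, and equals it for a suitable successive choice of $f_n,\dots,f_1$.

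(ii) Give state $i$ one action for each $B\subseteq V$ with $i\notin\Phi(V\setminus B)$, and let this action move the system to a uniformly chosen state of $B$. The set $B=V$ qualifies and $B=\emptyset$ does not, so this defines a model. Now $i\notin T(S)$ exactly when some qualifying $B$ is disjoint from $S$. Since $\Phi$ is order-preserving, this happens exactly when $i\notin\Phi(S)$. □

The next two lemmas show that an order-preserving map cannot enlarge many sets for many steps while keeping them distinct. A *bundle of length $K$* for an order-preserving $\Phi$ is a family of sets $X_\ell(k)\subseteq V$, where $0\le k\le K$ and $\ell$ ranges over a nonempty finite set $\Lambda$, such that

- $X_\ell(k+1)=\Phi(X_\ell(k))\supsetneq X_\ell(k)$ for $k<K$;
- for each $k$, the sets $X_\ell(k)$, $\ell\in\Lambda$, are distinct.

Write $s(k)$ for the average of $|X_\ell(k)|$ over $\ell\in\Lambda$.

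We use Shannon entropy $H$, and write $h(p)$ for the entropy of an indicator with mean $p$. Since $h(1/2)=1$, $h'(1/2)=0$ and $h''\le-4$, we have $h(p)\le1-2(p-1/2)^2$. Therefore
$$h\Big(\frac{1-p}2\Big)+h(p)\le\frac{19}{10}-\frac52\Big(p-\frac25\Big)^2\le1.9\qquad(0\le p\le1).\tag{3}$$

**LEMMA 2.** *If a bundle has length at least $2000$ and $|\Lambda|\ge2^{N-\Delta}$, then*
$$s(2)-s(0)\le\Delta+0.99\cdot\frac{s(2000)-s(0)}{1000}.$$

The fraction is the average growth per two steps. What matters is that its coefficient is less than 1: if the initial growth is large compared with $\Delta$, the sets must later grow faster.

PROOF. Choose $\lambda$ uniformly from $\Lambda$. Then choose $Y$ uniformly among the sets satisfying $X_\lambda(0)\subseteq Y\subseteq X_\lambda(2)$. We have $H(Y|\lambda)=s(2)-s(0)$ and $H(Y)\le N$, so
$$H(\lambda|Y)=H(\lambda)+H(Y|\lambda)-H(Y)\ge s(2)-s(0)-\Delta.\tag{4}$$

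To bound the left side from above, fix a possible value $y$ of $Y$. Let $\Pr_y$ and $H_y$ denote probability and entropy conditional on $Y=y$. Under this conditioning, $\lambda$ takes its values in
$$\Lambda_y=\{\ell:\ X_\ell(0)\subseteq y\subseteq X_\ell(2)\}.$$

*Step 1: each element has at most three possible entry times.* For $\ell,\ell'\in\Lambda_y$ we have $X_\ell(0)\subseteq X_{\ell'}(2)$. Applying $\Phi^k$ shows that the increasing sets $U_k=\bigcup_{\ell\in\Lambda_y}X_\ell(k)$ satisfy
$$X_\ell(k)\subseteq U_k\subseteq X_\ell(k+2)\qquad(\ell\in\Lambda_y,\ 0\le k\le1998).\tag{5}$$
Put $D_k=U_k\setminus U_{k-1}$ for $1\le k\le1998$. By (5), an element $x\in D_k$ lies outside $X_\ell(k-1)$ and inside $X_\ell(k+2)$. It therefore enters the sequence $X_\ell(\cdot)$ at a time $k+\sigma_x(\ell)$ with $\sigma_x(\ell)\in\{0,1,2\}$.

Write $\sigma_x$ for $\sigma_x(\lambda)$, and let $p_x=\Pr_y(\sigma_x=1)$. Choose $e_x\in\{0,2\}$ such that $\Pr_y(\sigma_x=e_x)\le(1-p_x)/2$.

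*Step 2: information about one layer restricts all later layers.* For $1\le i\le1978$, let $G_i$ be the vector of indicators $\mathbf 1\{\sigma_x=e_x\}$, $x\in D_i$. Since $h$ increases on $[0,1/2]$,
$$H_y(G_i)\le\sum_{x\in D_i}h\Big(\frac{1-p_x}2\Big).\tag{6}$$

Suppose that $\ell,\ell'\in\Lambda_y$ give the same value of $G_i$. We claim that $X_\ell(i)\subseteq X_{\ell'}(i+1)$. By (5), an element $x\in X_\ell(i)\setminus X_{\ell'}(i+1)$ would belong to $D_i$ and have $\sigma_x(\ell)=0$ and $\sigma_x(\ell')=2$. Its indicator would then distinguish $\ell$ from $\ell'$, for either choice of $e_x$. This proves the claim, and applying $\Phi^{k-i}$ gives
$$X_\ell(k)\subseteq X_{\ell'}(k+1)\qquad(i\le k\le1998).$$

Consequently, if $x\in D_k$ with $k\ge i$, then $\sigma_x$ cannot take both values 0 and 2 once $G_i$ is fixed. Given the value of $G_i$, one of $\mathbf 1\{\sigma_x=0\}$ and $\mathbf 1\{\sigma_x=2\}$ vanishes identically, and the other equals $1-\mathbf 1\{\sigma_x=1\}$. Hence, for such $x$,
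$$H_y(\mathbf 1\{\sigma_x=0\}\,|\,G_i)+H_y(\mathbf 1\{\sigma_x=2\}\,|\,G_i)=H_y(\mathbf 1\{\sigma_x=1\}\,|\,G_i)\le h(p_x).\tag{7}$$

*Step 3: recovering $\lambda$.* Let $i+1\le j\le i+20$. By (5),
$$X_\lambda(j)=U_{j-2}\cup\{x\in D_{j-1}:\sigma_x\ne2\}\cup\{x\in D_j:\sigma_x=0\}.$$
This set determines $\lambda$, by the definition of a bundle. Thus
$$H_y(\lambda|G_i)\le\sum_{x\in D_{j-1}}H_y(\mathbf 1\{\sigma_x=2\}\,|\,G_i)+\sum_{x\in D_j}H_y(\mathbf 1\{\sigma_x=0\}\,|\,G_i).$$
Average over the twenty values of $j$. By (6), (7) and the identity $H_y(\lambda)=H_y(G_i)+H_y(\lambda|G_i)$,
$$H_y(\lambda)\le\sum_{x\in D_i}h\Big(\frac{1-p_x}2\Big)+\frac1{20}\sum_{k=i}^{i+20}\sum_{x\in D_k}h(p_x).$$

Now sum over $i=1,\dots,1978$. Each $D_k$ occurs at most once in the first term and at most 21 times in the second. Using (3) and $h\le1$, we obtain
$$1978\,H_y(\lambda)\le\sum_{x\in U_{1998}\setminus U_0}\Big[h\Big(\frac{1-p_x}2\Big)+\frac{21}{20}h(p_x)\Big]\le1.95\,|U_{1998}\setminus U_0|.$$
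By (5), $|U_{1998}\setminus U_0|\le|X_\ell(2000)|-|X_\ell(0)|$ for every $\ell\in\Lambda_y$. Taking the expectation over $(Y,\lambda)$ gives
$$H(\lambda|Y)\le\frac{1.95}{1978}\big(s(2000)-s(0)\big).$$
Since $1.95/1978<0.99/1000$, the lemma follows from (4). □

**LEMMA 3.** *If a bundle has length $K$ and $|\Lambda|\ge2^{N-\Delta}$, where $\Delta\ge\frac12\log N$, then $K<9\cdot10^7\Delta$.*

PROOF. We apply Lemma 2 on successively finer time scales. Put $\theta=1.005$ and $m=\lceil140\log N\rceil$. Then $m\le282\Delta$, and $\theta^m\ge N$ because $\theta^{140}>2$.

For $n\ge0$, let $L_n$ be the least of the numbers $1,2,4,\dots$ satisfying $L_n\theta^n\ge100\Delta$. Then $L_{n+1}$ divides $L_n$, and $L_n\le1+200\Delta\theta^{-n}$. As $\sum_{n\ge0}\theta^{-n}=201$,
$$2000\sum_{n<m}L_n\le2000(282+40200)\Delta<9\cdot10^7\Delta.$$
It is therefore enough to derive a contradiction from $K\ge2000\sum_{n<m}L_n$.

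Under this assumption we construct integers $k_0,\dots,k_m\ge0$ such that $k_n\le2000\sum_{j<n}L_j$, $\;k_n+2L_n\le K$, and
$$s(k_n+2L_n)-s(k_n)\ge2L_n\theta^n.\tag{8}$$
We may take $k_0=0$, since the sets grow strictly.

Suppose $k_n$ has been found, with $n<m$. Then $k_n+2000L_n\le K$, and the sets $X_\ell(k_n+kL_n)$, $0\le k\le2000$, form a bundle for $\Phi^{L_n}$. By the choice of $L_n$ we have $\Delta\le0.005\cdot2L_n\theta^n$. Lemma 2 and (8) now give
$$s(k_n+2000L_n)-s(k_n)\ge\frac{0.995}{0.99}\,2000L_n\theta^n\ge2000L_n\theta^{n+1}.$$
Cut $[k_n,k_n+2000L_n]$ into intervals of length $2L_{n+1}$. On at least one of them, $s$ increases by $2L_{n+1}\theta^{n+1}$ or more. Its left endpoint serves as $k_{n+1}$.

For $n=m$, the right side of (8) is at least $2N$ and the left side is at most $N$. This is the required contradiction. □

We can now bound orbits. The following theorem makes no reference to a decision model. In other terminology, part (ii) bounds the sum of the transient and the period of a monotone Boolean network under parallel updating.

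**THEOREM 2.** *Let $\Phi$ be an order-preserving map on the subsets of an $N$-element set, $N\ge2$. Let $X_t=\Phi^t(X_0)$, and suppose that $X_0,\dots,X_{n-1}$ are distinct.*

(i) *Suppose that $X_u\subseteq X_{u+b}$ for integers $u\ge0$ and $b\ge1$, and that $b\ge2^{N-\Delta}$ with $\Delta\ge\frac12\log N$. Then $n\le u+(2+9\cdot10^7\Delta)\,b$.*

(ii) *In all cases, $n\le10^8\cdot2^N\log N/\sqrt N$.*

PROOF. (i) Put $K=\lfloor(n-u)/b\rfloor-1$, so that $n<u+(K+2)b$. We may assume $K\ge0$. Since $\Phi$ is order-preserving, $X_t\subseteq X_{t+b}$ for all $t\ge u$. The indices $u+\ell+kb$, with $0\le\ell<b$ and $0\le k\le K$, are distinct and less than $n$. Hence the sets $X_\ell(k)=X_{u+\ell+kb}$ form a bundle of length $K$ for $\Phi^b$, with $|\Lambda|=b$. Apply Lemma 3.

(ii) Put $Q=2^N/\sqrt N$ and $M=\binom N{\lfloor N/2\rfloor}$, and recall that $M\le Q$. We may assume $n>Q$. By the theorem of SPERNER [12], among any $M+1$ distinct subsets of an $N$-element set, one contains another. So $X_u$ and $X_{u+e}$ are comparable for some $0\le u<u+e\le M$.

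We may assume $X_u\subseteq X_{u+e}$. Otherwise, replace every set by its complement and $\Phi$ by the order-preserving map $S\mapsto\Phi(S^c)^c$. For $b=e\lceil Q/e\rceil$ we then have $X_u\subseteq X_{u+b}$ and $Q\le b\le2Q$. Part (i) with $\Delta=\frac12\log N$ yields
$$n\le(5+9\cdot10^7\log N)\,Q\le10^8\,Q\log N.\qquad\square$$

PROOF OF THEOREM 1. Let $X_n=T^n(\{r\})$. By Lemma 1, $R(r)=\{n\ge1:r\in X_n\}$. Also, White's condition holds at $r$ exactly when some $X_n$ equals $V$, and $\nu(r)$ is then the first such $n$. Since $T$ is order-preserving,
$$X_n\subseteq X_{n+e}\qquad(n\ge0,\ e\in R(r)).\tag{9}$$
In particular, $R(r)$ is closed under addition.

Suppose White's condition holds at $r$. Then $r$ is accessible from every state under each $P(f)$, which gives (a). Since $T(V)=V$, the set $R(r)$ contains all $n\ge\nu(r)$, which gives (b′).

Conversely, assume (a) and (b′). A set of positive integers that is closed under addition and has greatest common divisor 1 contains all large integers. So $r$ belongs to
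$$S=\{i:\ i\in X_n\text{ for all sufficiently large }n\}.$$
For large $n$ we have $S\subseteq X_n$ and hence $T(S)\subseteq X_{n+1}$. Therefore $T(S)\subseteq S$.

We finish this direction with the closed-set argument of [1]. Each state outside $S$ lies outside $T(S)$, so it has an action that gives $S$ probability zero. If $S\ne V$, a policy using these actions has a recurrent class disjoint from $S$, contrary to (a). Thus $S=V$, and White's condition holds at $r$.

It remains to bound $\nu=\nu(r)$. The sets $X_0,\dots,X_\nu$ are distinct, since $X_u=X_t$ with $u<t\le\nu$ would give $X_{\nu-(t-u)}=V$. If $\nu>d(N-1)$, then (9) gives
$$\{r\}=X_0\subsetneq X_d\subsetneq\dots\subsetneq X_{d(N-1)}.$$
The last set would be $V$, contradicting the minimality of $\nu$. This proves (1).

Theorem 2(ii) gives the final assertion of the theorem, which coincides with (2) when $d>2^N/\sqrt N$. When $d\le2^N/\sqrt N$, apply Theorem 2(i) with $u=0$, $b=d$ and $\Delta=\log(2^N/d)\ge\frac12\log N$. It gives $\nu\le(2+9\cdot10^7\Delta)d\le Cd\Delta$. □

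For $d=1$, condition (b′) is automatic and (1) is the result of [1]. More generally, if one guaranteed return time $e$ is known, then White's condition holds at $r$ exactly when $T^{e(N-1)}(\{r\})=V$. Each application of $T$ takes one pass through the transition table.

The criterion also explains the three-state counterexample of [1]. There the orbit of $\{2\}$ under $T$ is $\{2\},\{1\},\{3\},\emptyset,\emptyset,\dots$, so $R(2)$ is empty.

We turn to examples showing how far the bounds can be improved. They use mutually unrelated chains of sets, as in GRIGGS, STAHL & TROTTER [10], together with the standard extension of a partially defined order-preserving map.

**THEOREM 3.** *Let $3\le n\le N-1$ and $1\le d\le\binom n{\lceil n/2\rceil}+1$. There is a model with $N$ states, and fewer than $2^N$ actions per state, in which White's condition holds at exactly one state $r$, and*
$$\min R(r)=d,\qquad\nu(r)=d(N-n).$$

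PROOF. Put $m=N-n-1$ and $\nu=d(m+1)$. Write $V$ as a disjoint union $\{r\}\cup E\cup\{y_1,\dots,y_m\}$ with $|E|=n$. Let $B_0=\{r\}$, and let $B_1,\dots,B_{d-1}$ be distinct subsets of $E$ of size $\lceil n/2\rceil$. Define
$$X_{i+kd}=B_i\cup\{y_1,\dots,y_k\}\quad(0\le i<d,\ 0\le k\le m),\qquad X_\nu=X_{\nu+1}=V.$$

For $t<\nu$ the set $X_t$ is a proper subset of $V$. For $u,t<\nu$ we have $X_u\subseteq X_t$ exactly when $u\le t$ and $u\equiv t\pmod d$. It follows that $X_u\subseteq X_t$ implies $X_{u+1}\subseteq X_{t+1}$ for all $u,t\le\nu$, the case $t\ge\nu-1$ being trivial. Hence the order-preserving map
$$\Phi(S)=\bigcup\{X_{t+1}:\ 0\le t\le\nu,\ X_t\subseteq S\}$$
satisfies $\Phi(X_t)=X_{t+1}$ for $t\le\nu$. It fixes $\emptyset$ and $V$, so the construction in Lemma 1(ii) gives a model with $T=\Phi$.

The orbit of $\{r\}$ first contains $r$ again at time $d$, and first equals $V$ at time $\nu$. Every $X_t$ contains $r$ or has at least two elements. Thus $T(\{i\})=\emptyset$ for $i\ne r$, and White's condition fails at these states. □

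For $d\ge2$, these models satisfy the hypotheses of Theorem 1, while the theorem of [1] applies at none of their states.

Let $W(N)$ be the largest value of $\nu(r)$ over all $N$-state models and all states $r$ at which White's condition holds. Let $W(N,d)$ be the same maximum subject to $\min R(r)=d$.

**COROLLARY.** (i) *For $N\ge4$,*
$$\frac{2^N}{\sqrt{8N}}\le W(N)\le10^8\,\frac{2^N\log N}{\sqrt N}.$$

(ii) *Fix $\varepsilon>0$. For all sufficiently large $N$ and all $1\le d\le2^N/N^{1/2+\varepsilon}$,*
$$\frac{\varepsilon}{1+2\varepsilon}\,d\log\frac{2^N}d\le W(N,d)\le C\,d\log\frac{2^N}d.$$

(iii) *If $N\to\infty$ and $\log d=o(N)$, then $W(N,d)=(1-o(1))\,dN$.*

PROOF. The upper bounds come from Theorem 1. For the lower bounds we use Theorem 3 and the standard estimate $\binom n{\lceil n/2\rceil}\ge2^n/\sqrt{2n+2}$. For (i), take $n=N-1$ and $d=\binom n{\lceil n/2\rceil}$.

For (ii) and (iii), take $n=\lceil\log d+\frac12\log(2N)\rceil$ and put $\Delta=\log(2^N/d)$. Then
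$$N-n\ge\Delta-\tfrac12\log N-\tfrac32.$$
In case (iii) the right side is $(1-o(1))N$. In case (ii) we have $\frac12\log N\le\Delta/(1+2\varepsilon)$, so the right side is at least $\varepsilon\Delta/(1+2\varepsilon)$ for large $N$. In both cases $3\le n\le N-1$ for large $N$, and $\binom n{\lceil n/2\rceil}\ge2^n/\sqrt{2N}\ge d$. So Theorem 3 applies. □

Since the models of Theorem 3 satisfy White's condition at only one state, the lower bounds cannot be avoided by a better choice of $r$.

Our last example, of the kind given in [4], shows that the saving over $2^N$ depends on the independent choice of actions in different states. List the nonempty subsets of $V$ by nondecreasing size as $Z_0=\{r\},Z_1,\dots,Z_{2^N-2}=V$. For $0\le k<2^N-2$, let $P_k$ be the stochastic matrix whose rows indexed by $Z_{k+1}$ are uniform on $V$ and whose other rows are uniform on $V\setminus Z_k$.

Multiply a nonnegative column vector with support $Z_j$ by $P_k$. The new support is $Z_{k+1}$ if $Z_j\subseteq Z_k$, which forces $j\le k$, and it is $V$ otherwise. Until the support reaches $V$, its index therefore increases at every step, and it increases by exactly one when $k=j$. For this set of matrices, the least length at which every product has a positive column $r$ is exactly $2^N-2$.
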